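# A Short Proof of the Incompleteness of Atomic Structure Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pozdnyakov *et al.* showed that neither 3-body nor 4-body correlations determine an atomic environment, and that their family of 3-body counterexamples with four neighbours is as large as possible. We prove these results using only mirrors, half-turns and dot products. One exchange rule verifies all the counterexamples, including a 4-body pair made from the vertices of a cube. A short calculation, which runs the 3-body construction backwards, replaces the reconstruction theorem on which sharpness rested. A separate argument shows that the 3-body degenerate environments with $n\ge4$ neighbours have codimension exactly $n-2$, answering a question from the original work.

---

Machine-learned models of molecules and materials commonly describe the surroundings of an atom by features that ignore orientation and the order of the neighbours [1,2]. Many such features are projections of one hierarchy of correlations [3]. Take an *environment* $\mathcal X=\{\mathbf r_1,\dots,\mathbf r_n\}$ to be a set of distinct nonzero vectors in $\mathbb R^3$, the positions of like atoms relative to the centre. *Isometries* are elements of $O(3)$, *rotations* are elements of $SO(3)$, and sets related by an isometry are *congruent*.

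The $(\nu+1)$-body correlation $|\mathcal X^{(\nu)}\rangle$ is the histogram of congruence classes of the *clusters* of $\mathcal X$, its subsets with at most $\nu$ points. The *chiral* version sorts clusters up to rotation only. These histograms fix every feature obtained by summing an invariant function over $\nu$-tuples of neighbours, such as the power spectrum ($\nu=2$) and the bispectrum ($\nu=3$). We call $\mathcal X$ *degenerate* if a non-congruent environment has the same 3-body correlation.

Pozdnyakov *et al.* [4] discovered that the low orders of this hierarchy lose information. In the $(3n-3)$-dimensional space of environments up to isometry, their result is the following.

**Theorem.**

1. *For every $n\ge4$ there is a manifold of degenerate environments of dimension $2n-1$. For $n=4$ it has dimension 7 and codimension 2.*
2. *No environment with $n\le3$ is degenerate.*
3. *For every $n\ge4$, all degenerate environments lie in an algebraic set of codimension at least 2.*
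4. *The chiral 4-body correlation takes the same value on two mirror images with $n=4$ that no rotation superimposes, and on two non-congruent environments for every $n\ge7$.*

The deepest ingredient in Ref. [4] enters in part 3. It is the theorem of Boutin and Kemper [5] that a point set is determined by its unlabelled distances wherever a certain polynomial does not vanish. One must then label the reconstructed points and locate the centre among them. The same inverse problem was later studied as the orthogonal beltway problem [6], for which Edidin and Suresh [7] prove generic uniqueness however many radii coincide. Domina and Ceriotti [8] have extended the counterexamples to clusters of seven neighbours, using much larger structures.

In this Letter we prove the whole theorem without any generic reconstruction result. The one standard fact we need is that two lists of vectors with the same Gram matrix are related by an isometry.

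All the counterexamples have the form $\mathcal X^\pm=A\cup B^\pm$, with $A$ disjoint from $B^\pm$, and follow from an **exchange rule**: *the two $(\nu+1)$-body correlations agree if, for each $P\subseteq A$ with fewer than $\nu$ points, some isometry $g_P$ satisfies*

$$g_PP=P,\qquad g_PB^+=B^-. \tag{1}$$

Indeed, clusters inside $A$ are common to both environments. Any other cluster of $\mathcal X^+$ is $P\cup Q$ with $|P|<\nu$ and $\emptyset\ne Q\subseteq B^+$. The map $P\cup Q\mapsto P\cup g_PQ$ matches these bijectively with congruent clusters of $\mathcal X^-$. If every $g_P$ is a rotation, the chiral correlations agree too. The idea of a common core with a movable decoration is already present in Refs. [4,8].

To prove part 1, let each point of $A$ lie in one of the planes $x=0$ and $y=0$, and put

$$B^\pm=\{(u,\pm v,w),\ (-u,\mp v,w)\}. \tag{2}$$

This is the family of Ref. [4] in different coordinates. Reflection in either plane exchanges $B^+$ and $B^-$, and each point of $A$ is fixed by one of these reflections. The rule therefore applies with $\nu=2$.

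Now take $u,v,w>0$, let the two points of $B^\pm$ be the only neighbours with equal radii, and let $A$ contain $\mathbf a=(a_1,0,a_3)$ and $\mathbf c=(0,c_2,c_3)$ with $a_1,c_2>0$. The radii identify $\mathbf a$, $\mathbf c$ and, up to sign, the difference $\mathbf d$ of the two points of $B^\pm$. So

$$(\mathbf d\cdot\mathbf a)(\mathbf d\cdot\mathbf c)=\pm4uva_1c_2$$

is a congruence invariant, and it separates $\mathcal X^+$ from $\mathcal X^-$. There are $3+2(n-2)=2n-1$ parameters. They can be recovered smoothly from the Gram matrix, because the sum of the two points of $B^+$ gives the $z$ axis, after which $\mathbf a$ and $\mathbf c$ give the other two axes. This proves part 1.

Parts 2 and 3 hold because *a single tie between radii forces this construction*. Let $\mathcal X=\{\mathbf r_j\}$ and $\mathcal X'=\{\mathbf r'_j\}$ be non-congruent with the same 3-body correlation, labelled so that $|\mathbf r_j|=|\mathbf r'_j|$. There must be a tie, since distinct radii would assign each dot product to its place in the Gram matrix [4].

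Suppose that $|\mathbf r_1|=|\mathbf r_2|$ is the only tie. Set $\mathbf s=\mathbf r_1+\mathbf r_2$ and $\mathbf d=\mathbf r_1-\mathbf r_2$, and define $\mathbf s',\mathbf d'$ likewise. The correlation gives every dot product, except that for each $j\ge3$ it does not say which of two numbers is $\mathbf r_1\cdot\mathbf r_j$ and which is $\mathbf r_2\cdot\mathbf r_j$. In particular, it gives the Gram matrix of $(\mathbf s,\mathbf r_3,\dots,\mathbf r_n)$. We may thus move $\mathcal X'$ so that $\mathbf s'=\mathbf s$ and $\mathbf r'_j=\mathbf r_j$ for $j\ge3$. Then

$$|\mathbf d|=|\mathbf d'|,\qquad \mathbf d\cdot\mathbf s=\mathbf d'\cdot\mathbf s=0,\qquad |\mathbf d\cdot\mathbf r_j|=|\mathbf d'\cdot\mathbf r_j|\quad(j\ge3). \tag{3}$$

The vectors $\mathbf d+\mathbf d'$ and $\mathbf d-\mathbf d'$ are nonzero because $\mathcal X\ne\mathcal X'$. By (3) they are perpendicular to each other and to $\mathbf s$, and each $\mathbf r_j$ with $j\ge3$ is perpendicular to one of them. (This use of the sum and difference is borrowed from real phase retrieval [9].) Taking them as the $x$ and $y$ axes gives

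$$\mathbf d=(2u,2v,0),\qquad \mathbf d'=(2u,-2v,0),\qquad \mathbf s=(0,0,2w).$$

We have recovered (2), with all other neighbours in the two planes. They cannot all lie in the same plane, or reflection in it would carry $\mathcal X$ to $\mathcal X'$. Hence $n\ge4$, and there are distinct $j,k\ge3$ with $\mathbf r_j$ in one plane and $\mathbf r_k$ in the other. These satisfy

$$|\mathbf r_1|^2=|\mathbf r_2|^2,\qquad(\mathbf s\times\mathbf r_j)\cdot(\mathbf s\times\mathbf r_k)=0. \tag{4}$$

For $n\le3$, the only case left is that of three equal radii. There, any permutation of the three off-diagonal dot products is achieved by relabelling the three neighbours. This proves part 2.

For $n\ge4$, a degenerate environment either satisfies two independent equations between its squared radii, a condition of codimension 2, or satisfies (4) in some labelling. The first equation of (4) defines a hypersurface and does not involve $\mathbf r_k$. The second confines $\mathbf r_k$ to a plane unless $\mathbf s\times\mathbf r_j=0$, which is itself a condition of codimension 2. The union of these finitely many algebraic sets proves part 3.

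For the 4-body correlation we use three mirrors in place of two. Take the coordinate unit vectors and the two regular tetrahedra inscribed in a cube:

$$A=\{\mathbf e_1,\mathbf e_2,\mathbf e_3\},\qquad B^\pm=\{(x,y,z)\in\{-1,1\}^3:\ xyz=\pm1\}. \tag{5}$$

Any two points of $A$ lie in a coordinate plane. Reflection in that plane fixes them and changes the sign of $xyz$, so the rule applies with $\nu=3$. Handedness adds no information: both environments are symmetric under $x\leftrightarrow y$, so in each of them a cluster and its mirror image occur equally often. Yet an isometry from $\mathcal X^+$ to $\mathcal X^-$ would have to permute the three neighbours of unit length. It would then permute the coordinates and preserve $xyz$, which is impossible. Adding $2\mathbf e_3,3\mathbf e_3,\dots$ to $A$ changes nothing in this argument and gives every $n\ge7$.

The mirror pair is that of Ref. [4]. Let $A$ be a scalene triangle inscribed in the unit circle of the plane $z=0$, and let $B^\pm=\{\pm2\mathbf e_3\}$. Any set of at most two points of the circle is preserved by a half-turn about a diameter. This rotation exchanges $B^+$ and $B^-$, so the chiral 4-body correlations agree. An isometry from $\mathcal X^+$ to $\mathcal X^-$ must fix each vertex of the scalene triangle, so it is the reflection $z\mapsto-z$. This proves part 4 and completes the proof of the theorem. ∎

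Beyond the bound in part 3, the argument shows that the family of Ref. [4] is the only source of degeneracy when just two radii coincide. The exchange rule also covers the additional 3- and 4-body examples of that work: it gives four environments with a common power spectrum, and verifies the six-parameter family with a common chiral bispectrum (Supplementary material, Secs. 1 and 2).

Pozdnyakov *et al.* asked whether the growth of the codimension with $n$ is a peculiarity of their construction. It is not. In Sec. 3 of the Supplementary material we prove that **for every $n\ge4$ the degenerate environments form a set of dimension exactly $2n-1$, that is, of codimension $n-2$.** That proof is less elementary, and nothing above depends on it. We do not know the corresponding codimension for the 4-body correlation.

---

# Supplementary material

## 1 Power spectrum

### 1.1 Further pairs

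The set $B^\pm$ may be a union of several pairs of the form (2), since both reflections still exchange $B^+$ and $B^-$. If each pair has its own radius, the same invariant proves non-congruence. Each extra pair adds six coordinates and three parameters, and so raises the codimension by three, as in Ref. [4].

### 1.2 Higher multiplicity

Reference [4] gives three seven-neighbour environments with the same 3-body correlation. A variant of its construction on two perpendicular planes gives four:

$$\mathcal X^{\sigma\tau}=\{\mathbf e_1,\ 2\mathbf e_2,\ 3\mathbf e_3,\ \pm(1,\sigma,0),\ \pm(0,1,\tau)\},\qquad\sigma,\tau\in\{-1,1\}.$$

The exchange rule with the mirrors $x=0$ and $y=0$ changes $\sigma$. With the mirrors $y=0$ and $z=0$ it changes $\tau$. All four correlations are therefore equal. An isometry between two of these environments fixes $\mathbf e_1,2\mathbf e_2,3\mathbf e_3$, whose radii occur only once, and so is the identity. Hence no two are congruent.

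## 2 Bispectrum

The proof of the exchange rule still works if the condition $g_PP=P$ is weakened to the following: $P\mapsto g_PP$ permutes the subsets of $A$ with fewer than $\nu$ points. One then matches $P\cup Q$ with $g_P(P\cup Q)$. In this form the rule covers the twisted rings of Ref. [4].

Write $\mathbb R^3=\mathbb C\times\mathbb R$. Let $W$ be a scalene triple on the circle $|w|=\rho$, let $|\zeta|=1$ with $\zeta\ne\pm1$, and let $h,\ell>0$ with $\ell^2\ne\rho^2+h^2$. Put

$$A=(W\times\{h\})\cup(\zeta W\times\{-h\}),\qquad B^\pm=\{(0,\pm\ell)\}.$$

The six parameters are $\rho,h,\ell,\zeta$ and two angles of $W$. Every half-turn $(w,z)\mapsto(\lambda\bar w,-z)$ with $|\lambda|=1$ exchanges $B^+$ and $B^-$. We choose $\lambda$ as follows.

- For $P=\{(p,h),(q,-h)\}$, the value $\lambda=pq/\rho^2$ preserves $P$.
- The value $\lambda=\zeta pq/\rho^2$ exchanges $\{(p,h),(q,h)\}$ with $\{(\zeta p,-h),(\zeta q,-h)\}$. Here $p=q$ is allowed.
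- For $P=\emptyset$, any value will do.

The chiral 4-body correlations therefore agree.

A congruence would send $(0,\ell)$ to $(0,-\ell)$. It would thus have the form $(w,z)\mapsto(gw,-z)$, with $gW=\zeta W$ and $g(\zeta W)=W$. Since $W$ has no symmetry, the first equation makes $g$ multiplication by $\zeta$. The second then gives $\zeta^2=1$, which was excluded.

## 3 Exact dimension of the degenerate set

We count algebraically independent quantities, a standard technique in generic reconstruction (see, e.g., Ref. [10]). For a finite set $Z$ of vectors, let $t(Z)$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries of its Gram matrix.

We use two standard facts [11]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set of dimension $D$ has a projection onto some $D$ coordinates with nonempty interior, and so contains a point with $D$ algebraically independent coordinates.

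By the first fact, the Gram matrices of degenerate environments form a semialgebraic set. Its dimension is at least $2n-1$ by part 1 of the theorem. By the second fact, equality will follow once we prove

$$t(\mathcal X)\le2n-1\quad\text{for every degenerate }\mathcal X. \tag{6}$$

Fix such an $\mathcal X$ and a non-congruent $\mathcal X'$ with the same 3-body correlation. A *shell* consists of all the neighbours at one radius. For a union $Z$ of shells of $\mathcal X$, write $Z'$ for the union of the shells of $\mathcal X'$ at the same radii. Corresponding shells have the same size. The dot products within a shell, and between two shells, are the same in both environments. In particular, $t(Z)=t(Z')$.

### 3.1 Adding a shell

Add a shell $S=\{\mathbf s_1,\dots,\mathbf s_k\}$ to a nonempty union $Z$ of other shells. Let $K$ be the field of real numbers algebraic over the field generated by the Gram entries of $Z$. By Gram–Schmidt, we can choose orthonormal coordinates, separately for the two environments, in which $Z,Z'\subset K^3$.

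The coordinates of $S$ are rational functions over $\mathbb Q$ of $2k+1$ parameters: the radius, and two stereographic coordinates per point, taken from a rational pole that avoids the directions of $S$. Hence

$$t(Z\cup S)\le t(Z)+2k+1.$$

Call $S$ *free over $Z$* if equality holds. This is equivalent to $S'$ being free over $Z'$. The parameters of a free shell are algebraically independent over $K$. So, in any coordinates as above:

> $(*)$ A polynomial equation over $K$ that holds for $(\mathbf s_1,\dots,\mathbf s_k)$ holds for every $k$-tuple of vectors of equal length.

**(a)** *If $S$ is free over $Z$, then $Z\cup S$ spans $\mathbb R^3$, and only the identity isometry preserves it.*

If $Z$ lay on a line through the origin, we could take that line as the $x$ axis and place $\mathbf s_1$ in the plane $z=0$, contradicting $(*)$. So $Z$ contains non-parallel vectors $\mathbf p,\mathbf q$, and $(*)$ gives $\mathbf s_1\cdot(\mathbf p\times\mathbf q)\ne0$. Thus $Z\cup S$ spans $\mathbb R^3$.

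An isometry $g$ preserving $Z\cup S$ preserves $Z$ and $S$ separately. It maps the basis $\mathbf p,\mathbf q,\mathbf p\times\mathbf q$ into $K^3$, so its entries lie in $K$. We have $g\mathbf s_1=\mathbf s_a$ for some $a$, and $(*)$ forces $a=1$ and $g=I$.

**(b)** *If $S$ is free over $Z$ and $Z'$ spans $\mathbb R^3$, then $Z\cup S$ and $Z'\cup S'$ are congruent.*

Let $\mathbf y\in S'$. For each $\mathbf q\in Z'$ there are an index $b$ and a point $\mathbf p\in Z$ with

$$\mathbf y\cdot\mathbf q=\mathbf s_b\cdot\mathbf p. \tag{7}$$

Applying this to a basis chosen from $Z'$ gives $\mathbf y=\sum_aM_a\mathbf s_a$, where the $M_a$ are $3\times3$ matrices over $K$. Since $|\mathbf y|=|\mathbf s_1|$, property $(*)$ yields

$$\Big|\sum_aM_a\mathbf u_a\Big|^2=1\quad\text{for all unit vectors }\mathbf u_1,\dots,\mathbf u_k.$$

Changing the signs of the $\mathbf u_a$ independently shows that each cross term vanishes, so $M_a^{\mathsf T}M_b=0$ for $a\ne b$. Varying one $\mathbf u_a$ at a time then gives $M_a^{\mathsf T}M_a=\lambda_aI$ with $\sum_a\lambda_a=1$. Some $M_a$ is therefore invertible, which forces the others to vanish. Thus $\mathbf y=M\mathbf s_a$ for an orthogonal matrix $M$ over $K$.

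Equation (7) now reads $\mathbf s_a\cdot M^{\mathsf T}\mathbf q=\mathbf s_b\cdot\mathbf p$. By $(*)$, $b=a$ and $M^{\mathsf T}\mathbf q=\mathbf p$. Hence $M^{\mathsf T}Z'\subseteq Z$, and $MZ=Z'$ by counting.

Any other point of $S'$ likewise has the form $\tilde M\mathbf s_{\tilde a}$. Its dot product with $\mathbf y$ equals $\mathbf s_b\cdot\mathbf s_c$ for some $b\ne c$. By $(*)$,

$$\mathbf u_a^{\mathsf T}M^{\mathsf T}\tilde M\,\mathbf u_{\tilde a}=\mathbf u_b\cdot\mathbf u_c$$

for all unit vectors. This forces $\{a,\tilde a\}=\{b,c\}$ and $\tilde M=M$. So $S'\subseteq MS$, and $MS=S'$ by counting.

### 3.2 Counting the free shells

Choose a minimal collection of shells $S_1,\dots,S_m$ whose union is not congruent to its counterpart in $\mathcal X'$. Distinct radii would imply congruence, so we may assume $|S_1|\ge2$. List the remaining shells as $S_{m+1},S_{m+2},\dots$, and put $Z_j=S_1\cup\dots\cup S_j$. For $j\ge2$, call $S_j$ free if it is free over $Z_{j-1}$. We claim that at most one shell is free.

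First, no $S_j$ with $j\le m-2$ is free. By minimality, one isometry matches all the first $m$ shells except $S_{m-1}$, and another matches all of them except $S_m$. Both carry $Z_j$ to $Z'_j$. If $S_j$ were free, (a) would make the two isometries equal. They would then match all $m$ shells, a contradiction.

Now suppose that $S_i$ and $S_j$ are both free, with $i<j$. Then $i\ge m-1$, so $j\ge m$. By (a) applied to $\mathcal X'$, the set $Z'_i$ spans $\mathbb R^3$, and hence so does $Z'_{j-1}$. By (b), $Z_j$ and $Z'_j$ are congruent. The congruence preserves radii, so it also carries $Z_m$ to $Z'_m$. This contradiction proves the claim.

Placing one point of $S_1$ on a coordinate axis and a second in a coordinate plane through that axis gives $t(S_1)\le2|S_1|-2$. Each later shell $S_j$ adds at most $2|S_j|$, except that one shell may add $2|S_j|+1$. Summing gives $t(\mathcal X)\le2n-1$, which is (6). The degenerate set therefore has dimension $2n-1$ and codimension $n-2$. ∎
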